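# Where Progressive Sharpening Stops: Exact Sharpness Plateaus and Scaling Laws for SGD and GD

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive sharpening ends at a plateau. The plateau is $2/\eta$ for full-batch gradient descent (GD), and it is lower and batch-dependent for stochastic gradient descent (SGD). We compute it from the data alone, for linear networks of any depth whose target has a power-law spectrum with source exponent $s\in(0,1)$. For every batch size, as $\eta\to0$ with the initial value of $\eta\times$sharpness fixed, the rescaled sharpness of SGD follows a deterministic curve. This curve converges to the level at which sampling noise makes up exactly the fraction $1-2^{-s}$ of the loss, strictly inside the region of mean-square stability. For GD with a fixed small step size, an irrelevant leading feature and a start near the threshold, we prove that the sharpness converges to exactly $2/\eta$, with neither clipping nor added noise. In both cases the time-averaged loss decays like $t^{-s}$, with an explicit constant that depends on neither depth nor step size. The improved scaling exponent attributed to feature learning is therefore lost at the plateau.

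## 1 Introduction

The sharpness $S$ of a loss is the largest eigenvalue of its Hessian. Cohen et al. (2021) found that GD with learning rate $\eta$ raises $S$ to $2/\eta$ and then keeps it there. These two phenomena are called *progressive sharpening* and the *edge of stability* (EoS). Under SGD the rise stops earlier, at a level that depends on the batch size. A theory of these phenomena should say at what level sharpening stops and how fast the loss falls afterwards.

One line of work treats general losses. Damian et al. (2023) explain how oscillations push the sharpness back to $2/\eta$. Liao et al. (2026) adapt this mechanism to SGD and derive a gap below $2/\eta$. Both take progressive sharpening as a hypothesis. The gap formula also assumes small noise, frozen coefficients, stationarity and a decorrelation property, and it involves the unknown rate of sharpening.

A second line proves the phenomena in explicit models. Liu et al. (2025) use a two-layer linear network with one large irrelevant feature and one small relevant feature. With a clipped update, they confine $\eta S$ to $[1.5,4.71]$ during EoS. They also bound the decay rate of a surrogate loss on an initial time interval, within a factor of four. With one relevant feature, the push toward higher sharpness fades once that feature is learned. Real tasks have relevant features on many scales, and their loss curves follow power laws.

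We replace the single relevant feature by a power-law spectrum, and we allow any depth and any batch size. No assumption is made about the trajectory.

1. We derive a deterministic limit for the entire sharpness curve of SGD, from any mean-square stable start (Theorem 1).
2. We prove that this curve converges to the level given by $\kappa=1-2^{-s}$, where $\kappa=1$ is the threshold of mean-square stability (Theorem 2).
3. For unmodified GD started near the threshold, we control the trajectory for all time at a fixed $\eta$ and prove $S\to2/\eta$ (Theorem 3).
4. In both cases we find the exponent and the constant of the loss curve (Theorem 4).

These results also connect EoS with scaling laws. Feature learning has been found to improve the loss exponent of linear networks on exactly these tasks (Bordelon et al., 2025; Watanabe et al., 2026). In our model that gain comes from progressive sharpening, and it ends when sharpening does.

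## 2 Related Works

Zhu et al. (2023) and Kreisler et al. (2023) analyze EoS for scalar networks. Cohen et al. (2025) model the averaged dynamics by a central flow. Berthier (2026) derives that flow by a formal expansion. Triggiano (2026) proves an averaging theorem for a structured class of losses on a finite macroscopic interval.

For SGD, Andreyev and Beneventano (2024) observe that a batch version of the sharpness saturates at $2/\eta$. Agarwala and Pennington (2024) define a stochastic edge of stability through a noise kernel norm. Our function $\kappa$ is the Gaussian version of that norm, and it is well known for linear regression (see Paquette et al., 2024, and Valeyre, 2026). What is new here is the value of $\kappa$ that training selects.

Yoo et al. (2025) study how data difficulty, depth and batch size affect sharpness in the width-one architecture that we use. Like them, we use the imbalance between layers. Gradient flow conserves it (Du et al., 2018), and SGD makes it drift (Ziyin et al., 2024).

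For linear models, power-law spectra give power-law loss curves (Velikanov and Yarotsky, 2021; Paquette et al., 2024). Bordelon et al. (2025) call tasks with $s<1$ hard and argue that they are typical of real data. They predict that feature learning raises the exponent from $s$ to $2s/(1+s)$. Watanabe et al. (2026) prove that depth improves the exponent of linear networks on difficult tasks.

## 3 Setup

The input is $x=(\sqrt{\lambda_k}\,\xi_k)_{k\ge1}$, where the $\xi_k$ are independent standard Gaussians, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sum_k\lambda_k<\infty$. Let $\Sigma=\operatorname{diag}(\lambda_k)$. The target is $f^*(x)=\sum_k y_k\xi_k$ with $y\in\ell^2$. We assume that, for some $g>0$ and $s\in(0,1)$,
$$\sum_{k:\,\lambda_k\le\ell}y_k^2\sim\frac{g\,\ell^s}{\Gamma(1+s)}\qquad(\ell\to0).\tag{1}$$
An example is $\lambda_k=k^{-p}$ and $y_k^2=k^{-1-ps}$ with $p>1$. Since $s<1$, no predictor of finite norm fits $f^*$ exactly. A linear model trained by GD with a stable step size $h$ has loss asymptotic to $\frac g2(2ht)^{-s}$, so we call $s$ the *kernel exponent*.

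The network has depth $d+1\ge2$:
$$f(x)=\alpha_1\cdots\alpha_d\,\langle\beta,x\rangle,\qquad L=\tfrac12\,\mathbb E\big(f(x)-f^*(x)\big)^2 .$$
GD uses the gradient of $L$. SGD uses the gradient of the square loss averaged over $B$ fresh samples. All weights have the same constant learning rate $\eta$. We write $L_t$ and $S_t$ for the population loss and its sharpness at step $t$, and we set $\bar L_T=T^{-1}\sum_{t<T}L_t$.

The weights $\alpha_i$ start from a common positive value, so they keep a common value $\alpha(t)$. The *effective step size* of the first layer is $h_t=\eta\,\alpha(t)^{2d}$. We describe the initialization by $h_0>0$ and by the initial predictor
$$b=\alpha(0)^d\beta(0)\in\ell^2 .$$
Both stay fixed when $\eta$ varies. Then $\eta S_0\to\lambda_1h_0$ as $\eta\to0$, so the step size remains comparable to the inverse sharpness. We also set
$$\gamma=\eta^{1+1/d},\qquad N=\gamma^{-1/(1-s)} .\tag{2}$$
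The number $N$ is the time scale of sharpening.

**Wider networks.** Consider a linear network of any width. Suppose that unit vectors $n_l$ satisfy $W_1=n_1\beta^\top$, $W_ln_{l-1}=\alpha n_l$ and $W_l^\top n_l=\alpha n_{l-1}$ for $l\geq2$. The gradient in $W_l$ is then a multiple of $n_ln_{l-1}^\top$. Training preserves this form, and $(\alpha,\beta)$ evolve exactly as above. One example is scaled orthogonal upper layers over a zero first layer.

## 4 Theoretical Results

Section 4.1 describes the sharpness, and Section 4.2 the loss. All proofs are in the appendix.

### 4.1 Sharpness Dynamics

For $0<h<2B/((B+1)\lambda_1)$, define
$$\kappa(h)=\sum_k\kappa_k(h),\qquad \kappa_k(h)=\frac{h\lambda_k}{2B-(B+1)h\lambda_k}.\tag{3}$$
This function increases from $0$ to $\infty$. Let $\bar h$ solve $\kappa(\bar h)=1$. It is the mean-square stability threshold of SGD on a linear model. For $h<\bar h$, put $\nu=\kappa/(1-\kappa)$.

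Let $\mu$ be the measure on $(0,\infty)$ with $\mu(0,\ell]=g\ell^s/\Gamma(1+s)$. In the rescaled time $\vartheta=t/N$, the limiting dynamics have unknowns $a(\vartheta)$ and $U(\vartheta,\lambda)$. With $h=a^2$, they read
$$\begin{gathered}\partial_\vartheta U=\lambda az,\qquad z=1-aU,\qquad U(0,\cdot)=0,\qquad R=\int z^2\,d\mu,\\ a(\vartheta)^{2/d}=h_0^{1/d}+\int\frac{U(\vartheta,\lambda)^2}{\lambda}\,d\mu-2\int_0^\vartheta\nu(h)R\,d\vartheta' .\end{gathered}\tag{4}$$
A solution must have $a$ continuous and positive, $h<\bar h$, and $R$ locally integrable. In the second line, the first integral is the growth in norm needed to fit smaller and smaller features. The second is the shrinkage caused by sampling noise.

**Theorem 1 (Entire Trajectory).** *Fix $B\ge1$, $h_0\in(0,\bar h)$ and $b\in\ell^2$. System (4) has a unique solution on $[0,\infty)$. For every $\Theta<\infty$, SGD satisfies*
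$$\max_{t\le\Theta N}\big|\eta S_t-\lambda_1h(t/N)\big|\to0\qquad\text{in probability as }\eta\to0 .$$

**Theorem 2 (Sharpness Plateau).** *For every $h_0\in(0,\bar h)$, the solution satisfies $h(\vartheta)\to h_B$ as $\vartheta\to\infty$, where*
$$\boxed{\ \sum_k\frac{h_B\lambda_k}{2B-(B+1)h_B\lambda_k}=1-2^{-s}.\ }$$

Thus SGD sharpens to $\lambda_1h_B/\eta$ however small $h_0$ is. If $h_B<h_0<\bar h$, it flattens to the same level. The level depends on neither the depth nor the initialization.

**Dependence on the batch size.** Let $\kappa_*=1-2^{-s}$. Bounding the denominators in (3) gives
$$\frac{2B\kappa_*}{\operatorname{tr}\Sigma+(B+1)\kappa_*\lambda_1}\le h_B\le\frac{2B\kappa_*}{\operatorname{tr}\Sigma}.$$
So the plateau is proportional to $B$ while $B\ll\operatorname{tr}\Sigma/\lambda_1$. If $\lambda_1>\lambda_2$ and $B\to\infty$, the terms with $k\ge2$ contribute $O(1/B)$, and
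$$\lambda_1h_B=2-\frac{2(1+1/\kappa_*)}{B}+O(B^{-2}).$$

**Origin of the constant.** The following heuristic explains the value $1-2^{-s}$. The weight $\alpha$ stops drifting when $\mathbb E[f(f-f^*)]=0$, that is, when $\mathbb E(f-f^*)^2=\mathbb E[f^*(f^*-f)]$. The right side is linear in the residual, so it ignores the noise and equals $g(ht)^{-s}$. The left side is the noise-free value $g(2ht)^{-s}$ amplified by $1/(1-\kappa)$. Equality forces $1-\kappa=2^{-s}$. The proof uses an exact Lyapunov function for (4).

GD has no sampling noise, and an oscillation has to take its place. As in Liu et al. (2025), we let the largest feature be irrelevant.

**Theorem 3 (Edge of Stability).** *Assume $\lambda_1>\lambda_2$ and $y_1=0$. There is $\delta>0$, depending only on the data and on $d$, with the following property. For every $b$ with $b_1\ne0$ there is $\eta_0>0$ such that, whenever $\eta\le\eta_0$ and $|\lambda_1h_0-2|\le\delta$, GD satisfies*
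$$\lim_{t\to\infty}L_t=0\qquad\text{and}\qquad\lim_{t\to\infty}S_t=\frac2\eta .$$

Here $\eta$ is fixed and the horizon is infinite. The window $\delta$ does not shrink with $\eta$. Only second moments of the data enter, so $x$ may be any fixed nonlinear feature map with this spectrum.

### 4.2 Loss Decay Rate

**Theorem 4 (Scaling Law).**

*(i) In the setting of Theorem 1, for every $\vartheta>0$,*
$$N^s\bar L_{\lfloor\vartheta N\rfloor}\to\mathcal L(\vartheta):=\frac1{2\vartheta}\int_0^\vartheta\frac{R}{1-\kappa(h)}\,d\vartheta'\qquad\text{in probability as }\eta\to0 .$$
*Moreover, $\mathcal L(\vartheta)\sim\dfrac{g}{2(1-s)}(h_B\vartheta)^{-s}$ as $\vartheta\to\infty$.*

*(ii) In the setting of Theorem 3,*
$$\bar L_T\sim\frac{g}{2(1-s)}\Big(\frac{2T}{\lambda_1}\Big)^{-s}\qquad(T\to\infty).$$
*The oscillating term $\frac12\lambda_1(\alpha^d\beta_1)^2$ contributes a fraction of $\bar L_T$ that tends to $1-2^{-s}$.*

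Both algorithms therefore spend the same fraction $1-2^{-s}$ of their loss on fluctuations. For SGD these are sampling noise. For GD they are an oscillation that changes sign at every step.

## 5 Connection with Existing Results

### 5.1 Connection with Feature-Learning Scaling Laws

In Bordelon et al. (2025), the improved exponent comes from a kernel that grows without bound. In Watanabe et al. (2026), the loss has a depth-independent exponent in a reparameterized time. In our model the corresponding clock is $\sum_{j<t}h_j$, and it grows superlinearly only while the network sharpens. Theorem 4 shows that the kernel exponent returns after a number of steps of order $N$.

Width and unaligned initialization cannot restore the gain while $\eta S$ stays bounded.

**Proposition 5.** *Let $f(x)=v^\top Wx$, where $v\in\mathbb R^m$ is any smooth function of the remaining weights. If GD satisfies $\eta S_t\le K$ for all $t\le T$, then*
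$$\sqrt{2L_T}\ \ge\ \frac23\Big(\sum_{\lambda_k\le\lambda_1/(4KT)}y_k^2\Big)^{1/2}-\frac{2\|W_0\|_{\rm op}}{3\sqrt{\eta T}} .$$

By (1), the first term has order $T^{-s/2}$ and dominates the second. A better exponent than $s$ thus requires unbounded sharpness.

### 5.2 Connection with the Constrained Trajectory

Damian et al. (2023) compare GD with its projection onto $\{S\le2/\eta\}$. For this projected trajectory, Liu et al. (2025) obtain the loss factor $(1-2\lambda_2/\lambda_1)^2$ per step. Summing such terms over our relevant features gives
$$\tfrac12\sum_{k\ge2}y_k^2(1-2\lambda_k/\lambda_1)^{2t}\sim\tfrac g2(4t/\lambda_1)^{-s}.$$
By Theorem 4(ii), this is asymptotically exact, on time average, for the relevant part of the loss of GD itself. The full loss is larger by the factor $2^s$.

## 6 Discussion

### 6.1 Role of the Learning Rate

The learning rate and the depth determine the time $N$ at which the plateau is reached. Neither appears in the leading term of the loss afterwards, because the network rescales itself until its effective step size is $h_B$ or $2/\lambda_1$. The batch size still matters, through $h_B$. The relation $\kappa=1-2^{-s}$ has no fitted parameter, so it can be tested on other architectures.

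### 6.2 Limitations

Theorems 1–4 concern linear networks with aligned layers and noiseless labels. The SGD results use Gaussian inputs, and they send $\eta\to0$ before $\vartheta\to\infty$. They do not exclude rare large spikes on much longer horizons. Theorem 3 needs an irrelevant leading feature and a start near the threshold. Far below the threshold, $\beta_1$ becomes exponentially small and can cause a large delayed overshoot, which our proof does not control.

## Appendix A. Preliminaries

We write $|\cdot|$ for the $\ell^2$ norm, $X^+$ for the next value of $X$, and $\Delta X=X^+-X$. Positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $\eta$ unless we say so.

**The recursion.** Put
$$a=\sqrt\eta\,\alpha^d,\qquad u=\Sigma^{1/2}\beta/\sqrt\eta,\qquad r=au-y .$$
Then $h=a^2$ and $L=|r|^2/2$. Let $\hat C=B^{-1}\sum_{i\le B}\xi^{(i)}\xi^{(i)\top}$ for SGD, and $\hat C=I$ for GD. While $a>0$, the update is
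$$u^+=u-a\Sigma\hat Cr,\qquad a^+=a\,(1-\gamma a^{-2/d}F)^d,\qquad F=\langle r+y,\hat Cr\rangle .\tag{5}$$

**The Hessian.** The $\beta\beta$ block of $\eta\nabla^2L$ is $h\Sigma$. Its $\alpha_i\beta$ block is $\sqrt\gamma\,a^{1-1/d}\Sigma^{1/2}(y+2r)$. Its $\alpha_i\alpha_j$ entry is $\gamma a^{-2/d}(|y+r|^2+\mathbf 1_{i\ne j}\langle y+r,r\rangle)$. Hence, for $a$ in a compact subset of $(0,\infty)$,
$$|\eta S-\lambda_1h|\lesssim\sqrt\gamma\,(1+|r|)+\gamma(1+|r|)^2 .\tag{6}$$

**Spectral sums.** Let $P_\ell$ project onto the coordinates with $\lambda_k\le\ell$, and let $Q_\ell=I-P_\ell$. Dyadic summation of (1) gives, for all $\ell>0$,
$$|P_\ell y|^2\lesssim\ell^s,\qquad|\Sigma^{-1/2}Q_\ell y|^2\lesssim\ell^{s-1},\qquad|\Sigma^{-1}Q_\ell y|^2\lesssim\ell^{s-2}.\tag{7}$$
By (1), the distribution functions of $\mu_n=n^s\sum_ky_k^2\delta_{n\lambda_k}$ converge to that of $\mu$. Together with (7), this gives
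$$\int f_n\,d\mu_n\to\int f\,d\mu\tag{8}$$
whenever $f$ is continuous, $f_n\to f$ uniformly on bounded sets, and $|f_n|\lesssim\min(1,1/\lambda)$. We will use $\int e^{-\lambda\tau}d\mu=g\tau^{-s}$ and its derivative in $\tau$.

The next lemma is a standard dyadic averaging argument.

**Lemma 6.** *Let $v_t\in\mathbb R$ and $w_t\in\ell^2$ satisfy $\Delta w=-h_t\Sigma w+(\Delta v)y$ with $h_t$ bounded. Suppose that $\sum_t\big(|w_t|^2+v_t^2(1+t)^{-s}\big)<\infty$. Then, for each large fixed $n$, the average $A_n(t)$ of $v$ over $[t,t+n)$ tends to $0$ as $t\to\infty$.*

*In continuous time, with $w\in L^2(\mu)$ and $\partial w=-h\lambda w+v'$, the same holds for every $n>0$.*

*Proof.* Apply $P_{1/n}$ to the recursion and use $|P_{1/n}y|\gtrsim n^{-s/2}$. For $j,j'\in[t,t+2n)$, this gives
$$n^{-s/2}|v_j-v_{j'}|\lesssim|w_j|+|w_{j'}|+n^{-1}\sum_{t\le i<t+2n}|w_i| .$$
Averaging over $j$ and $j'$ yields $|A_n(t)-A_{2n}(t)|\lesssim n^{(s-1)/2}(\sum_{i\ge t}|w_i|^2)^{1/2}$. Also $A_n(t)^2\lesssim n^{-1}(t+n)^s\to0$ as $n\to\infty$. Summing over $n,2n,4n,\dots$ therefore bounds $|A_n(t)|$ by $Cn^{(s-1)/2}(\sum_{i\ge t}|w_i|^2)^{1/2}$. In continuous time, replace sums by integrals and note that $\mu(0,1/n]\gtrsim n^{-s}$ for all $n>0$. ∎

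## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

Write $\tau(\vartheta)=\int_0^\vartheta h$. Existence of a solution will follow from Section B.2.

**Lemma 7.** *System (4) has at most one solution on any interval $[0,\Theta]$. It is absolutely continuous, it is $C^1$ on $(0,\Theta]$, and*
$$\tfrac12\big(a^{2/d}\big)'=\int z(1-z)\,d\mu-\nu(h)R .\tag{9}$$
*It stays in the interior of an interval $J=[a_-,a_+]\subset(0,\sqrt{\bar h})$ that does not depend on $\Theta$.*

*Proof.* **Regularity.** In this step and the next, constants may depend on the solutions and on $\Theta$. We have $0\le U\lesssim\min(1,\lambda\vartheta)$, so $z$ is bounded. Let
$$\omega(\delta)=\int_0^{\Theta-\delta}|a(\vartheta+\delta)-a(\vartheta)|\,d\vartheta .$$
Variation of constants gives
$$|U(\vartheta+\delta)-U(\vartheta)|\lesssim\lambda\delta e^{-c\lambda\vartheta}+\int_0^\vartheta\lambda e^{-c\lambda(\vartheta-\vartheta')}|a(\vartheta'+\delta)-a(\vartheta')|\,d\vartheta' .$$
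The integral of this bound over $\vartheta$ is $O(\delta+\omega(\delta))$, uniformly in $\lambda$.

In the last line of (4), the part of the first integral with $\lambda\le K$ is Lipschitz in time, and the second integral is monotone. Hence $\omega(\delta)\le C_K\delta+CK^{s-1}\omega(\delta)$. Taking $K$ large gives $\omega(\delta)\lesssim\delta$, so $a$ has bounded variation.

Since $d(z/a)=d(1/a)-\lambda h(z/a)\,d\vartheta$, we obtain
$$|z|\lesssim e^{-c\lambda\vartheta}+\int_0^\vartheta e^{-c\lambda(\vartheta-\vartheta')}|da|,\qquad\int|z|\,d\mu\lesssim\vartheta^{-s}+\int_0^\vartheta(\vartheta-\vartheta')^{-s}|da| .$$
The last expression is integrable in time. By Fubini's theorem, $a$ is absolutely continuous and (9) holds almost everywhere. In particular $|a'|\lesssim\int|z|\,d\mu$.

The singular Gronwall lemma (Henry, 1981, Lemma 7.1.1) says that an integrable $\phi\ge0$ with $\phi\lesssim\vartheta^{-s}+\int_0^\vartheta(\vartheta-\vartheta')^{-s}\phi\,d\vartheta'$ satisfies $\phi\lesssim\vartheta^{-s}$ on bounded intervals. Thus $|a'|+\int|z|\,d\mu\lesssim\vartheta^{-s}$. Away from $\vartheta=0$ it follows that $|z|\lesssim\min(1,1/\lambda)$, so the right side of (9) is continuous there.

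**Uniqueness.** For two solutions, let $\delta(\vartheta)=\sup_{[0,\vartheta]}|a-\tilde a|$. Then
$$|U-\tilde U|\lesssim\int_0^\vartheta\lambda e^{-c\lambda(\vartheta-\vartheta')}\delta(\vartheta')\,d\vartheta',\qquad|R-\tilde R|\lesssim\vartheta^{-s}\delta(\vartheta).$$
So (4) gives $\delta(\vartheta)\lesssim\int_0^\vartheta\big((\vartheta-\vartheta')^{-s}+\vartheta'^{-s}\big)\delta(\vartheta')\,d\vartheta'$. This forces $\delta=0$ on successive short intervals.

**Barriers.** We use the formula $U=\int_0^\tau\lambda e^{-\lambda(\tau-\tau')}a^{-1}d\tau'$. Suppose that $a$ reaches a level $a_-<a(0)$ for the first time. At that time
$$z\ge e^{-\lambda\tau},\qquad1-z\ge a_-(1-e^{-\lambda\tau})/\sqrt{\bar h}.$$
Since $\int_{\lambda\tau\ge1}z\,d\mu\gtrsim\tau^{-s}\gtrsim\mu(0,1/\tau]$, we get
$$\int z(1-z)\,d\mu\gtrsim a_-\int_{\lambda\tau\ge1}z\,d\mu\gtrsim a_-R .$$
Also $\nu(a_-^2)=O(a_-^2)$. For small $a_-$, (9) gives $a'>0$, a contradiction. Fix such an $a_-$.

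Suppose next that $a$ reaches $a_+>a(0)$ for the first time. Then $z\le e^{-\lambda\tau}$, so $\int z(1-z)\,d\mu\le g\tau^{-s}$. Also $z\ge1-\lambda\tau\sqrt{\bar h}/a_-$, so $R\ge c\tau^{-s}$ with $c$ independent of $a_+$. Since $\nu(h)\to\infty$ as $h\uparrow\bar h$, (9) gives $a'<0$ when $a_+^2$ is close to $\bar h$. This is again a contradiction. ∎

**Convergence.** Replacing $(a,U,\lambda)$ by $(a/\sqrt{h_B},\sqrt{h_B}\,U,h_B\lambda)$ preserves the form of (4), up to a constant factor in $\mu$. So assume $h_B=1$. Let $\rho=e^{-\lambda\tau}$ and
$$V=\int\frac{(U-1+\rho)^2}{2\lambda}\,d\mu+\frac1d\int_1^a(x-1)x^{2/d-1}\,dx\ \ge0 .$$
The time derivative of the first integrand is
$$\big(1-z-a(1-\rho)\big)(z-a\rho)=-a(z-\rho)^2+(a-1)\big(a\rho(1-\rho)-z(1-z)\big).$$
The derivative of the second term of $V$ is $a-1$ times (9). Moreover,
$$\int\rho(1-\rho)\,d\mu=(2^s-1)\int\rho^2d\mu,\qquad 2^s-1=\frac{\kappa_*}{1-\kappa_*}.$$
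Adding these terms and completing the square gives, with $\kappa=\kappa(a^2)$,
$$\begin{aligned}-V'&=\int\Big[a(z-\rho)^2+(a-1)\Big(\frac{\kappa z^2}{1-\kappa}-\frac{a\kappa_*\rho^2}{1-\kappa_*}\Big)\Big]d\mu\\&=\int\Big[\frac{a-\kappa}{1-\kappa}\Big(z-\frac{a(1-\kappa)}{a-\kappa}\rho\Big)^2+\frac{a(a-1)(\kappa-a\kappa_*)}{(a-\kappa)(1-\kappa_*)}\rho^2\Big]d\mu .\end{aligned}$$

The ratio $\kappa(h)/h$ is increasing. Hence $\kappa\le a^2\kappa_*$ for $a\le1$, and $\kappa\ge a^2\kappa_*$ for $a\ge1$. On $J$ we therefore have
$$a-\kappa\ge c,\qquad(a-1)(\kappa-a\kappa_*)\ge a\kappa_*(a-1)^2,\qquad\frac{a(1-\kappa)}{a-\kappa}=1+O(|a-1|).$$
Since $V\ge0$ and $\int\rho^2d\mu\asymp\vartheta^{-s}$, it follows that
$$\int_0^\infty\Big(\|z-\rho\|_{L^2(\mu)}^2+(a-1)^2\vartheta^{-s}\Big)d\vartheta<\infty .\tag{10}$$

Lemma 6 now applies to $v=1/a-1$ and $w=z/a-\rho$. So the averages of $v$ over windows of any fixed length tend to zero.

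The function $a$ is also uniformly continuous. Indeed, over a time $\delta$ the first integral in the last line of (4) changes by at most $C\int\min(\delta,1/\lambda)\,d\mu\lesssim\delta^{1-s}$, and $\int_\vartheta^{\vartheta+1}R\to0$ by (10). Hence $a\to1$. ∎

### B.2 Proof of Theorem 1 and Theorem 4(i)

We split the iterate into a part driven by $a$ alone and a fluctuation. Define $U_0(\lambda)=0$ and
$$U^+=U+\lambda az,\qquad z=1-aU,\qquad\bar u_k=y_kU(\lambda_k),\qquad\bar r=a\bar u-y,\qquad\zeta=u-\bar u .$$
Then $\bar r_k=-y_kz(\lambda_k)$, $r=\bar r+a\zeta$, and $\Delta\zeta=-a\Sigma(\hat Cr-\bar r)$. Write $\|u\|=|\Sigma^{-1/2}u|$ and $W=|\zeta|^2+|\bar r|^2$. Note that $\|\zeta_0\|^2=|b|^2/h_0$ and $\gamma=N^{s-1}$.

Fix $\Theta$ and a small $\iota>0$, and take $\gamma\le\iota$. Let $\sigma$ be the first $t$ at which
$$a_t\notin J,\qquad\text{or}\qquad\gamma\|\zeta_t\|^2>\iota,\qquad\text{or}\qquad t\ge\Theta N .$$
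Time sums run over $t<\sigma$ unless indicated. Constants may depend on $\Theta$ and $b$, but not on $\iota$.

Before $\sigma$ we have $|1-h\lambda|\le1-c\lambda$ for $\lambda\le\lambda_1$. Hence $|U_t|\lesssim\min(1,\lambda t)$ and $\gamma\|\bar u_t\|^2\lesssim1$ for $t\le\sigma$. For $t<\sigma$ we also have $|\bar r|\lesssim1$ and $\gamma(1+W)\lesssim\iota$.

The symbol $\Xi$ denotes a nonnegative random factor whose conditional moments given the past are bounded by constants. It may change from line to line. For vectors $x,x'$ determined by the past, $|\langle x,\hat Cx'\rangle|\le\Xi|x||x'|$ and $|\Sigma^{1/2}\hat Cx|\le\Xi|x|$. In particular,
$$\gamma|F|\le\Xi\iota,\qquad\gamma^2F^2\le\Xi\iota\gamma|r|^2 .$$

**Step 1: the cumulative loss.** We show that $\mathcal E:=\gamma\,\mathbb E\sum|r|^2$ is bounded. For Gaussian data, $(\hat Cr)_k$ has conditional variance $(r_k^2+|r|^2)/B$. So
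$$\mathbb E_t\Delta(\zeta_k^2)=-h\lambda_k(2-h\lambda_k)\zeta_k^2+h\lambda_k^2\,\frac{r_k^2+|r|^2}{B}.\tag{11}$$
Divide by $\lambda_k$ and sum. For every $\ell$ and $t$, this gives
$$\gamma\,\mathbb E\|P_\ell\zeta_{t\wedge\sigma}\|^2+\gamma\,\mathbb E\sum|P_\ell\zeta|^2\lesssim\gamma+\operatorname{tr}(P_\ell\Sigma)\,\mathcal E .\tag{12}$$

Let $H_\ell=|a|^{1+2/d}/(d+2)-\gamma\langle\Sigma^{-1}Q_\ell y,u\rangle$. By (5),
$$\Delta H_\ell=-\gamma a\langle r+P_\ell y,\hat Cr\rangle+O(\Xi\iota\gamma|r|^2).\tag{13}$$
For $\ell=1/N$ and small $\iota$, this yields $\mathbb E_t\Delta H_\ell\le-c\gamma|r|^2+C/N$. Summing and using (7) and (12),
$$\mathcal E\lesssim1+\sqrt\gamma\,\mathbb E\|u_\sigma-u_0\|\lesssim1+\sqrt{\mathcal E}.$$
Thus $\mathcal E\lesssim1$. By (12), also $\gamma\,\mathbb E\sum W\lesssim1$.

**Step 2: the large features carry little of $\bar r$.** Substituting $u=(y+r)/a$ gives
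$$H_\ell=\Big[\frac{a^{1+2/d}}{d+2}-\frac{\gamma\langle\Sigma^{-1}Q_\ell y,y\rangle}{a}\Big]-\frac{\gamma\langle\Sigma^{-1}Q_\ell y,r\rangle}{a}.$$
The bracket has derivative at least $c$ on $J$. Take $\ell=1/j$ and sum (13). For $t+j<\sigma$,
$$|a_{t+j}-a_t|\lesssim\gamma\sum_{i=t}^{t+j-1}\Xi_i|r_i|^2+\gamma j^{-s/2}\sum_{i=t}^{t+j-1}\Xi_i|r_i|+\gamma j^{1-s/2}(|r_t|+|r_{t+j}|).$$
The left side is bounded. So its square is at most a constant times the sum of the first term and the squares of the other two. By Cauchy–Schwarz, Step 1 and $\gamma j^{1-s}\lesssim1$,
$$\mathbb E\sum_{t:\,t+j<\sigma}|a_{t+j}-a_t|^2\lesssim j+\gamma j^{2-s}\lesssim j .$$

Unrolling $U^+=(1-h\lambda)U+h\lambda/a$ gives
$$|z_t(\lambda)|\lesssim e^{-c\lambda t}+\sum_{j=1}^t\lambda e^{-c\lambda j}|a_t-a_{t-j}| .$$
Hence $\mathbb E\sum_tz_t(\lambda)^2\lesssim1/\lambda$. With (7), we conclude that
$$\gamma\,\mathbb E\sum|Q_\ell\bar r|^2\lesssim(N\ell)^{s-1},\qquad|P_\ell\bar r|^2\lesssim\ell^s .\tag{14}$$

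Let $e=|\langle\bar r,\zeta\rangle|+|\Sigma^{1/2}\bar r|\sqrt W$. We have
$$|\langle\bar r,\zeta\rangle|\le|\bar r||P_\ell\zeta|+|Q_\ell\bar r||\zeta|,\qquad|\Sigma^{1/2}\bar r|^2\lesssim\ell|\bar r|^2+|Q_\ell\bar r|^2 .$$
Apply (12) and (14), let $\eta\to0$, and then let $\ell\to0$. This shows that $\gamma\,\mathbb E\sum e\to0$, uniformly in small $\iota$.

**Step 3: there are no large spikes.** Define
$$M=1+\sum_km_k(h)\zeta_k^2,\qquad m_k(h)=\frac1{\lambda_k\big(2-(1+1/B)h\lambda_k\big)} .$$
At time $\sigma$, replace $a$ by the nearest point of $J$ when evaluating $m_k$. Then $M\asymp1+\|\zeta\|^2$, and $W\lesssim M$ before $\sigma$.

Both $\lambda_km_k$ and $m_k'$ are bounded uniformly in $k$. So the change of the weights contributes $O(\Xi\iota W)$ to $\Delta M$, and $|\Delta M|\le\Xi W$. From (11),
$$\begin{aligned}\mathbb E_t\Delta M&=-h|\zeta|^2+\kappa|r|^2+\sum_k\kappa_k(r_k^2-h\zeta_k^2)+O(\iota W)\\&=-(1-\kappa)h|\zeta|^2+\kappa|\bar r|^2+O(e+\iota W).\end{aligned}\tag{15}$$
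Since $\kappa\le1-c$ on $J$ and $e\lesssim|\bar r|\sqrt W$, this is at most $-cW+C|\bar r|^2$. Also $\mathbb E_t(\Delta M)^2\lesssim WM$.

For $p\in(1,2)$ and $x\ge-1$, we have $(1+x)^p\le1+px+(p-1)x^2$. For $p$ close enough to $1$, it follows that $\mathbb E_t\Delta(M^p)\le CM^{p-1}|\bar r|^2$. Split $\bar r$ at $\ell=K/N$ and use (14):
$$\mathbb E(\gamma M_\sigma)^p\lesssim\gamma^p+K^{s-1}+K^sN^{-1}\,\mathbb E\sum(\gamma M)^{p-1}.$$
By (12) and $\|Q_\ell\zeta\|^2\le|\zeta|^2/\ell$, we have for every $\ell$
$$N^{-1}\mathbb E\sum\gamma M\lesssim\gamma+\operatorname{tr}(P_\ell\Sigma)+(N\ell)^{-1}.$$
So this average tends to zero. By Hölder's inequality, the same is true with the power $p-1$. Letting $\eta\to0$ and then $K\to\infty$ gives $\mathbb E(\gamma M_\sigma)^p\to0$.

Thus $\mathbb P(\gamma\|\zeta_\sigma\|^2>\iota)\to0$ for each small fixed $\iota$. From now on, let $\iota=\iota(\eta)\to0$ slowly enough that this remains true.

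**Step 4: averaging.** Write $\approx$ when the difference tends to zero in probability, uniformly in $t\le\sigma$. Step 3 gives $\gamma M_t\approx0$. The jumps of $a$ also vanish, because $\mathbb E\sum(\Delta a)^2\lesssim\iota$.

If a process has increments at most $\gamma\Xi W$, its martingale part has expected quadratic variation $O(\iota)$. That part is $\approx0$ by Doob's inequality. Applying this to $\gamma M$ and using (15),
$$\gamma\sum_{j<t}(1-\kappa)h|\zeta|^2\approx\gamma\sum_{j<t}\kappa|\bar r|^2 .\tag{16}$$

Next consider the corrected layer imbalance $\mathcal I=|a|^{2/d}-\gamma\|u\|^2+\gamma\|\zeta\|^2$. By (5),
$$\Delta\mathcal I=\gamma^2a^{-2/d}F^2-2\gamma a\langle\zeta,\hat Cr-\bar r\rangle-\gamma h\langle\Sigma\bar r,2\hat Cr-\bar r\rangle .$$
So $|\Delta\mathcal I|\le\gamma\Xi W$ and $\mathbb E_t\Delta\mathcal I=-2\gamma h|\zeta|^2+O(\gamma e+\gamma\iota W)$. Since $\mathcal I\approx|a|^{2/d}-\gamma\|\bar u\|^2$, we obtain
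$$|a_t|^{2/d}\approx h_0^{1/d}+\gamma\|\bar u_t\|^2-2\Lambda_t,\qquad\Lambda_t=\gamma\sum_{j<t}h|\zeta|^2 .\tag{17}$$

**Step 5: the limit.** Stop all processes at $\sigma$ and rescale time by $N$. By (14) with $\ell=K/N$, the partial sums of $\gamma|\bar r|^2$ are asymptotically equicontinuous in probability. By (16) and $1-\kappa\ge c$, so is $\Lambda$. Over $\delta N$ steps, $\gamma\|\bar u\|^2$ changes by at most
$$C\gamma\sum_ky_k^2\min(\delta N,1/\lambda_k)\lesssim\delta^{1-s}.$$
By (17), the triple $(a,\Lambda,\sigma/N)$ is therefore tight, and its limits have continuous paths.

Take a weakly convergent subsequence. By Skorokhod's representation, we may assume that it converges uniformly almost surely. The recursion for $U_t(\lambda/N)$ is an Euler scheme for the first equation of (4), so it converges uniformly for bounded $\lambda$. Then (8) gives $\gamma\|\bar u\|^2\to\int U^2\lambda^{-1}d\mu$.

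Likewise, the partial sums of $\gamma|P_{K/N}\bar r|^2$ converge to the time integral of $\int_0^Kz^2d\mu$. By (14) and Fatou's lemma, the parts with $\lambda>K$ have expectation $O(K^{s-1})$, both before and after the limit. Hence $R$ is integrable, and the partial sums of $\gamma|\bar r|^2$ converge in probability to $\int R$.

Relation (16) now becomes $d\Lambda=\nu(h)R\,d\vartheta$. Relation (17) shows that the limit solves (4) up to the time $\sigma_\infty=\lim\sigma/N$. If $\sigma_\infty<\Theta$, Step 3 forces $a(\sigma_\infty)\in\partial J$, which Lemma 7 excludes. So a solution exists on $[0,\Theta]$. It is unique, so the whole family converges to it in probability. Since $\Theta$ is arbitrary and $\gamma(1+|r|^2)\lesssim\iota\to0$, estimate (6) proves Theorem 1.

Finally,
$$\gamma\sum_{j<t}|r|^2\approx\Lambda_t+\gamma\sum_{j<t}|\bar r|^2\to\int_0^\vartheta\frac{R}{1-\kappa(h)}\,d\vartheta'\qquad(t=\lfloor\vartheta N\rfloor).$$
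This is the first claim of Theorem 4(i). By (10) and $\tau\sim h_B\vartheta$, we have $\int_0^\vartheta R\sim\int_0^\vartheta g(2h_B\vartheta')^{-s}d\vartheta'$. Since $1-\kappa(h)\to2^{-s}$, the second claim follows. ∎

### B.3 Proof of Theorem 3 and Theorem 4(ii)

Let $a_*^2=2/\lambda_1$. Replacing $(a,u,\Sigma,\gamma,g)$ by $(a/a_*,\,a_*u,\,a_*^2\Sigma,\,\gamma a_*^{-2/d},\,ga_*^{-2s})$ preserves (1) and (5). So assume $\lambda_1=2$, which places the threshold at $a=1$.

**Coordinates.** Put
$$v=1/a-1,\qquad q=u_1^2,\qquad m=\log\frac1{\gamma q}.$$
Since $y_1=0$, we have $q^+=(2a^2-1)^2q$. For small $v$, it follows that $q$ stays positive and
$$\Delta q=-8vq+O(v^2q),\qquad\Delta m=8v+O(v^2).\tag{18}$$
For $k\ge2$, define running averages $v_k$ of $v$, and vectors $w$ and $\rho$, by $v_k(0)=0$ and
$$\Delta v_k=h\lambda_k(v-v_k),\qquad w_k=y_k(v-v_k),\qquad\rho_k(t)=\big(y_k-u_k(0)\big)\prod_{j<t}(1-h_j\lambda_k).$$
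Induction gives $u_k=y_k(1+v_k)-\rho_k$, so $r_k=-a(w_k+\rho_k)$. Set $D=\langle y,\rho\rangle-|\rho|^2$ and $G=t^{-s}$.

We estimate the step from $t$ to $t+1$ under the hypothesis
$$|v|\le2\varepsilon\quad\text{and}\quad\gamma q\le2\varepsilon^2\quad\text{at all times up to }t+1,\tag{H}$$
where $\varepsilon$ is small and $\gamma\le\varepsilon^2$. Then $m\ge1$ and $h\lambda_2\le2-c$. Hence $h\lambda_k\le C(1-|1-h\lambda_k|)$ for $k\ge2$. This gives $|v_k|\lesssim\varepsilon$ and $|w|\lesssim\varepsilon$.

Apply (8) with $n=\tau=\sum_{j<t}h_j$. Uniformly over all sequences allowed by (H),
$$\langle y,\rho\rangle\sim g\tau^{-s},\qquad|\rho|^2\sim g(2\tau)^{-s},\qquad-\Delta D\sim hsg(1-2^{-s})\tau^{-s-1}.\tag{19}$$
The last relation uses $-\Delta D=h\langle y,\Sigma\rho\rangle-2h\langle\rho,\Sigma\rho\rangle+h^2|\Sigma\rho|^2$. The terms containing $u(0)$ have relative size $O_b(t^{-(1-s)/2})$, because $\Sigma^{-1/2}u(0)\in\ell^2$. Thus, for $t\ge t_0(b)$, we have $D\asymp G$ and $-\Delta D\asymp G/t$, with constants independent of $b$.

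For these $t$,
$$\begin{aligned}aF&=a^3q-a^2\langle y,w+\rho\rangle+a^3|w+\rho|^2\\&=q-D-a^2\langle y,w\rangle+O\big(|v|q+|v|G+|w|^2+|w|\sqrt G\big).\end{aligned}\tag{20}$$
In particular $\gamma|F|\lesssim\varepsilon^2$, and (5) gives $\Delta v=d\gamma a^{-1-2/d}F+O(\gamma^2F^2)$.

We build a Lyapunov function from four pieces. The terms in $v$, $q$ and $m$ in (a) and (b) adapt the potential of Damian et al. (2023). The bound on $Y$ is a form of the usual convexity inequality for fractional derivatives. The constants $c,C$ do not depend on the parameters $K,K_1,K_2,\chi$ introduced below, provided $K\varepsilon$ is small.

**(a) Sharpness and memory.** For $K\ge1$, let
$$\Phi(v)=\frac{v^2}2-\frac{Kv^3}3,\qquad\Psi(v)=\frac1d\int_0^v\Phi'(x)(1+x)^{-2-2/d}dx,\qquad Y=\sum_{k\ge2}\frac{y_k^2\Phi(v_k)}{\lambda_k}.$$
Then $\Delta\Psi/\gamma=\Phi'(v)\,aF+O(\gamma F^2)$. Since $\Phi''=1+O(K\varepsilon)$ and $h\lambda_k\le2-c$, Taylor's formula gives
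$$\Delta\Phi(v_k)/\lambda_k\le h\Phi'(v)(v-v_k)-c(v-v_k)^2 .$$
So $\Delta Y\le a^2\Phi'(v)\langle y,w\rangle-c|w|^2$. The term in $\langle y,w\rangle$ cancels exactly against (20), leaving
$$\Delta(\Psi/\gamma+Y)\le v(q-D)-c|w|^2-(K-C)v^2q+CKv^2G+C\gamma F^2 .\tag{21}$$

**(b) The oscillation.** By (18) and (19),
$$\tfrac18\Delta(q+Dm)\le-v(q-D)+Cv^2(q+G)-c\,Gm^+/t .\tag{22}$$

**(c) Control of $F^2$.** Equation (20) and $q\le|q-D|+CG$ give
$$q-D=(1+O(\varepsilon))F+O(|v|G+|w|).$$
Also $\Delta v=(d+O(\varepsilon))\gamma F$ and $|v^+\Delta q|\lesssim v^2q+\varepsilon^2\gamma F^2$. Therefore
$$\Delta\big(v(q-D)\big)\ge\tfrac14\gamma F^2-C\big(v^2q+\gamma v^2G+\gamma|w|^2+\varepsilon G/t\big).\tag{23}$$

**(d) Control of $v^2G$.** Fix $\chi\in(0,1)$ and increase $t_0$ so that $\chi t_0\ge1$. Let $p_k(t)$ be the probability weights proportional to $y_k^2e^{-\chi t\lambda_k}$, and put $\bar v=\sum_kp_kv_k$. The normalizing sum has order $(\chi t)^{-s}$. So Jensen's inequality gives
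$$G(v-\bar v)^2\lesssim\chi^s|w|^2 .$$
By (8), $\sum_kp_k\lambda_k\lesssim1/(\chi t)$. We also have $\sum_k|\Delta p_k|\le2\chi\sum_kp_k\lambda_k$ and $|\Delta v_k|\lesssim\varepsilon\lambda_k$. Hence $|\Delta(G\bar v)|\lesssim\varepsilon G/(\chi t)$. Using (18) and $2v\bar v\ge v^2-(v-\bar v)^2$, we obtain
$$\Delta(G\bar vm)\ge3v^2G-C\chi^s|w|^2-C\varepsilon\chi^{-1}Gm^+/t .\tag{24}$$

**The Lyapunov function.** Let
$$V=\Psi/\gamma+Y+\tfrac18(q+Dm)-K_1v(q-D)-K_2G\bar vm .$$
Choose the parameters in the following order.

1. Take $K_1$ large enough to absorb the term $C\gamma F^2$.
2. Take $K$ large enough to absorb all terms in $v^2q$.
3. Take $K_2$ large enough to absorb all terms in $v^2G$.
4. Take $\chi$ small enough that $CK_2\chi^s|w|^2$ is absorbed by $c|w|^2$.
5. Take $\varepsilon$ small enough to absorb the remaining terms in $Gm^+/t$ and $\gamma|w|^2$.

Under (H) and for $t\ge t_0$, inequalities (21)–(24) then give
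$$\Delta V\le-c\big(|w|^2+\gamma F^2+v^2G\big).\tag{25}$$
For small $\varepsilon$, the two cross terms in $V$ are at most $(q+Dm)/16$ in total size. So
$$V\ge c\big(v^2/\gamma+q+Y\big),\qquad Y\asymp\sum_{k\ge2}y_k^2v_k^2/\lambda_k .\tag{26}$$

**Verification of (H).** The time $t_0$ does not depend on $\eta$. Up to $t_0$, the variable $v$ moves by $O_b(\gamma)$, the sum $Y$ stays bounded, and $q$ stays between two positive constants depending on $b$. This is where $b_1\ne0$ is used. Hence
$$\gamma V(t_0)\le C\delta^2+O_b\big(\gamma\log(1/\gamma)\big).$$
Choose $\delta$ small compared with $\varepsilon$, and then choose $\eta_0$ small. Suppose that $v^2+\gamma q\le\varepsilon^2$ up to a time $t\ge t_0$. Then (H) holds up to $t+1$, and (25) and (26) restore the bound $v^2+\gamma q\le\varepsilon^2$ at time $t+1$. By induction, (H) holds forever.

**Convergence.** From now on $\eta$ is fixed, and constants may depend on it. By (25) and (26), $Y$ is bounded and
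$$\sum_t\big(|w|^2+F^2+v^2G\big)<\infty .$$
So $w$, $F$ and $\Delta v$ tend to zero. Since $\Delta w=-h\Sigma w+(\Delta v)y$, Lemma 6 and $\Delta v\to0$ give $v\to0$. The first identity in (c) gives $q\to0$. Thus $(a,r)\to(1,0)$ and $L_t\to0$.

The blocks of $\eta\nabla^2L$ are continuous in $(a,r)$. At the limit, $y_1=0$ makes the $\beta_1$ direction an eigenvector with eigenvalue $2$. On its orthogonal complement the norm is at most $\lambda_2+C\sqrt\gamma$, with $C$ independent of $\eta$. This is less than $2$ when $\eta_0$ is small. Hence $\eta S_t\to2$, which proves Theorem 3.

**The loss.** By (5), $\Delta(a^{1+2/d})=-(d+2)\gamma aF+O(\gamma^2F^2)$. So $\sum_{t<T}aF$ is bounded. The first line of (20) reads $aF=2aL-h\langle y,w+\rho\rangle$. Therefore
$$2\sum_{t<T}aL=\sum_{t<T}h\langle y,\rho\rangle+\sum_{t<T}h\langle y,w\rangle+O(1).$$

We split the last sum at $\lambda_k=1/T$. The coordinates with $\lambda_k>1/T$ telescope to $\sum_{\lambda_k>1/T}y_k^2v_k(T)/\lambda_k$. This is $O(T^{(1-s)/2})$ by Cauchy–Schwarz, (7) and the bound on $Y$. The other coordinates contribute at most $CT^{-s/2}\sum_{t<T}|w|=O(T^{(1-s)/2})$.

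By (19) and $a\to1$, we conclude that
$$2\sum_{t<T}L_t\sim\frac{gT^{1-s}}{1-s},\qquad\sum_{t<T}\sum_{k\ge2}r_k^2=\sum_{t<T}a^2|w+\rho|^2\sim\frac{2^{-s}gT^{1-s}}{1-s}.$$
The first coordinate accounts for the remaining fraction $1-2^{-s}$. Undoing the normalization proves Theorem 4(ii). ∎

## Appendix C. Proof for Section 5

### C.1 Proof of Proposition 5

The Hessian block in $W$ has top eigenvalue $\lambda_1|v|^2$. So $\eta|v_t|^2\le K/\lambda_1$ for $t\le T$. Let $\varphi_t=\Sigma^{1/2}W_t^\top v_t$ and $r_t=\varphi_t-y$. Summing the updates of $W$ gives
$$\varphi_t=\Sigma^{1/2}W_0^\top v_t-\sum_{j<t}\eta\langle v_j,v_t\rangle\,\Sigma r_j .$$
Let $P=P_\ell$ with $\ell=\lambda_1/(4KT)$, and let $A=\max_{t\le T}|P\varphi_t|$. Then
$$A\le\frac{\|W_0\|_{\rm op}}{2\sqrt{\eta T}}+\frac{A+|Py|}4 .$$
Solving for $A$ and using $\sqrt{2L_T}=|r_T|\ge|Py|-A$ proves the claim. ∎
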